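\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\wt}{\operatorname{wt}}

\title{A Committee-Monotone Rule with $28/15$-Approximate\\
Core Stability in Approval Elections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In an approval election with $n$ voters, a committee of size $k$ is $\lambda$-stable if each nonempty set $T$ of candidates is strictly preferred to it by fewer than $\lambda n|T|/k$ voters.
Lin and Wang~[arXiv~2026] proved that sequential Phragm\'en is $2$-stable and no better.
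That rule is committee monotone: its committees of all sizes are the prefixes of one ranking.
We give a polynomial-time committee-monotone rule that is $\frac{28}{15}$-stable for every committee size, with no additive loss.
It is the variant of sequential Phragm\'en in which a voter offers only a fraction $s=\frac67$ of her balance for each candidate she approves.
Another value of $s$ gives the factor $1+\frac{\sqrt3}{2}\approx1.866$, and no value of $s$ guarantees $1.842$ for all weighted elections.
The guarantees hold for weighted voters and arbitrary candidate costs.
They extend to additive utilities if each deviating voter must gain at least the value of her favorite candidate.
Unlike sequential Phragm\'en, the rule does not satisfy exact justified representation.
\end{abstract}

\section{Introduction}

In approval-based committee voting, a voter measures a committee by the number of its members whom she approves.
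The core, introduced by Aziz et al.~\cite{aziz2017}, asks that no group of voters be able to make all of its members better off using only its proportional share of the seats.
Its relaxation, $\lambda$-stability, considers only groups that are at least $\lambda$ times as large as this requires~\cite{cheng2020,jiang2020}.
For a fixed committee size, the achievable factor was lowered from $16$~\cite{jiang2020} to $3.651$~\cite{gao2026} and then to $2$~\cite{linwang2026}.
Becker, Greger, and Peters~\cite{becker2026core} reached the optimal factor $1$ with a polynomial-time local search.

Often the committee size is not known in advance.
A hiring list is drawn up before the number of positions is confirmed, and a list of recommendations is read to different depths by different users.
What is needed then is a single ranking all of whose prefixes are proportional, or equivalently a \emph{committee-monotone} rule~\cite{skowron2017}.
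The algorithm of~\cite{becker2026core} treats each size separately and does not promise nested committees.
Sequential Phragm\'en does produce a ranking, and Lin and Wang~\cite{linwang2026} proved that all of its prefixes are $2$-stable.
They also showed that $2$ is tight for that rule.
We know of no smaller published factor for any committee-monotone rule.

We prove that the factor $2$ can be beaten.
In Phragm\'en's rule, voters earn money at a constant rate and spend all of it whenever a candidate they approve is bought.
We let them spend only a fraction $s\in(0,1]$, and show that every prefix of the resulting ranking is $\lambda(s)$-stable, where
\begin{equation}\label{eq:lambda}
  \lambda(s)=\frac{4-2s}{s(4-3s)}.
\end{equation}
The case $s=1$ is the theorem of Lin and Wang.
The choice $s=\frac67$ gives $\frac{28}{15}$, and the minimum of~\eqref{eq:lambda} is $1+\frac{\sqrt3}{2}$.
This is close to the limit of the family: for every $s$, there is a weighted election in which the rule is not $1.842$-stable.

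Our theorem also covers participatory budgeting.
With arbitrary costs and approval utilities, one ranking of the projects gives a $\lambda(s)$-stable outcome for every budget.
With additive utilities, the same holds against groups in which each member gains at least the value of her favorite project.

The improvement concerns rules that serve all sizes at once; for a single size, the result of~\cite{becker2026core} is stronger.
It also has a price, since for $s<1$ the rule can violate justified representation (Section~\ref{sec:discussion}).

\paragraph{Our Technique.}
We start from the idea of Lin and Wang~\cite{linwang2026} of integrating over time the constraint that a losing candidate is never overfunded.
Under a uniform average, two kinds of voters lose a factor $2$.
A voter with many approved winners has a balance that repeatedly drops to zero, so her average offer is half of her payment.
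A voter with no approved winner has a linearly growing balance, so her average offer is half of her final one.
Partial spending helps the first voter and hurts the second.
Putting more weight on late times helps the second and may hurt the first.
Neither change improves the bound by itself, but together they do.

We express the argument through personalized prices, in the spirit of the payment certificates in~\cite{petersskowron2020,becker2026core}.
A voter's price for a candidate is a weighted average of her offers, where the offer for a winner is frozen at the moment of its purchase.
A power-law weight makes each purchase subject to the same one-variable inequality, and the resulting bounds telescope.
The lower bound combines both kinds of voters in one coalition.
Its staggered purchases follow the constructions of Skowron~\cite{skowron2021} and of Lin and Wang.

\paragraph{Additional Related Work.}
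Janson~\cite{janson2016} surveys Phragm\'en's methods, and Brill et al.~\cite{brill2024} proved that the sequential rule satisfies proportional justified representation.
We use its description in terms of money, as in~\cite{petersskowron2020,skowron2021}, which Los, Christoff, and Grossi~\cite{los2022} studied with costs.
Jaworski and Skowron~\cite{jaworski2022} generalized the rule in a different way, to obtain degressive and regressive proportionality.

Proportional rankings were introduced by Skowron et al.~\cite{skowron2017}, who bounded the average utility of cohesive groups in each prefix.
Their geometric rules also reduce a voter's influence by a constant factor after each approved winner, but do not replenish it over time.
Becker and Frank~\cite{beckerfrank2026} studied rankings whose prefixes combine justified representation with efficiency.
Haghtalab et al.~\cite{haghtalab2026} constructed approximately stable rankings for leaderboards by iterated rounding.

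For additive utilities, relaxations of the core by one unit of utility go back to Fain, Munagala, and Shah~\cite{fain2018}.
Skowron~\cite{skowron2026} proved that, for a fixed budget, an outcome in the core up to one project always exists.

\section{Model}\label{sec:model}

An election has a finite set $\mathcal C$ of candidates and a finite set $\mathcal N$ of voters, both nonempty.
Voter $i$ has weight $w_i>0$.
We put $\wt(S)=\sum_{i\in S}w_i$ and $n=\wt(\mathcal N)$.
Candidate $c$ has cost $q(c)>0$ and gives voter $i$ utility $u_i(c)\in[0,1]$.
Costs and utilities are extended to sets by addition.
Given a budget $k>0$, an outcome is a set $W\subseteq\mathcal C$ with $q(W)\le k$.
We assume that each candidate gives positive utility to some voter; other candidates can be placed at the end of the ranking.

We speak of \emph{approval utilities} if all $u_i(c)$ lie in $\{0,1\}$.
An \emph{approval committee election} has approval utilities, unit costs, and an integer budget $k\le|\mathcal C|$.

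\begin{definition}[Approximate Stability]\label{def:stability}
Let $\lambda\ge1$.
An outcome $W$ is \emph{$\lambda$-stable up to one} if every nonempty $T\subseteq\mathcal C$ satisfies
\begin{equation}\label{eq:stability}
  \wt\bigl(\{i\in\mathcal N:u_i(T)\ge u_i(W)+1\}\bigr)<\lambda\,\frac{n\,q(T)}{k}.
\end{equation}
It is \emph{$\lambda$-stable} if the same holds for the set of voters with $u_i(T)>u_i(W)$.
\end{definition}

For approval utilities the two notions coincide, and in approval committee elections they are exactly the notion of~\cite{linwang2026}.
General nonnegative additive utilities can be scaled so that each voter's favorite candidate has utility $1$, which explains the name of the first notion.

\section{Partial-spending Phragm\'en}\label{sec:rule}

Fix $s\in(0,1]$.
Time $z$ runs from zero, and all amounts held by a voter are measured per unit of her weight.
Her \emph{load} $\ell_i$ is the amount she has paid so far, and her \emph{balance} is $z-\ell_i$.
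She \emph{offers} $s\,u_i(c)(z-\ell_i)$ for each candidate $c$ that has not been bought.
A candidate is bought when the weighted sum of the offers for it reaches its cost, and every voter then pays her offer.
If the loads do not change in the meantime, this happens for $c$ at time
\begin{equation}\label{eq:time}
  \theta_\ell(c)=\frac{q(c)/s+\sum_i w_iu_i(c)\ell_i}{\sum_i w_iu_i(c)}.
\end{equation}
Algorithm~\ref{alg:rule} states the rule.
For $s=1$ in an approval committee election, it is sequential Phragm\'en.

\begin{algorithm}[H]
\caption{Partial-spending Phragm\'en with parameter $s$}\label{alg:rule}
\begin{algorithmic}[1]
\STATE Start with the empty ranking and $\ell_i=0$ for all $i\in\mathcal N$.
\WHILE{some candidate is unranked}
  \STATE Append an unranked candidate $c$ with the smallest $\theta_\ell(c)$, and set $t(c)\leftarrow\theta_\ell(c)$.
  \STATE $\ell_i\leftarrow\ell_i+s\,u_i(c)\bigl(t(c)-\ell_i\bigr)$ for all $i\in\mathcal N$.
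\ENDWHILE
\STATE For a budget $k$, \textbf{return} the longest prefix $W$ of the ranking with $q(W)\le k$.
\end{algorithmic}
\end{algorithm}

The ranking does not depend on $k$, so the outcomes for different budgets are nested.
In an approval committee election, $W$ consists of the first $k$ candidates.

\begin{lemma}\label{lem:invariants}
The purchase times $t(c)$ are positive and nondecreasing along the ranking, and balances are never negative.
The weighted sum of the offers for an unbought candidate never exceeds its cost.
If $W\ne\mathcal C$ and $L$ is the purchase time of the first candidate outside $W$, then $L>k/n$.
\end{lemma}

\begin{proof}
The first purchase time is positive by~\eqref{eq:time}.
Suppose that $c$ is bought at a time $t(c)$ that is at least every current load.
Since $0\le s\,u_i(c)\le1$, the update weakly increases each load and keeps it at most $t(c)$.
By~\eqref{eq:time}, the value $\theta_\ell(c')$ of a remaining candidate $c'$ does not decrease, so it is still at least $t(c)$.
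Induction gives the first claim.
It also shows that the current time never exceeds $\theta_\ell(c')$ while $c'$ is unbought, which is the second claim.

Each purchase of a candidate $c$ increases $\sum_iw_i\ell_i$ by $q(c)$.
Just after the first candidate outside $W$ is bought, this sum exceeds $k$ and is at most $nL$.
\end{proof}

For rational $s$ and rational input, the rule runs in polynomial time.
Indeed, each round applies to the loads one of $|\mathcal C|$ affine maps whose coefficients have polynomial length, so the length of the numbers grows by only a polynomial amount per round.
We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let $0<s\le1$, and let $\lambda(s)$ be as in~\eqref{eq:lambda}.
For every election, every budget, and every way of breaking ties, the outcome of partial-spending Phragm\'en is $\lambda(s)$-stable up to one.
With approval utilities, it is $\lambda(s)$-stable.
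\end{theorem}

\section{The Stability Guarantee}\label{sec:proof}

We assign to each voter a price for each candidate.
Lemma~\ref{lem:feasible} shows that the weighted prices of a candidate sum to at most its cost.
Lemmas~\ref{lem:scalar}--\ref{lem:voter} show that any set that raises a voter's utility by at least one is expensive for her.
Comparing the two bounds limits the weight of a deviating group.

If $W=\mathcal C$, no voter can gain and the theorem holds.
Assume therefore that $W\ne\mathcal C$, and let $L$ be as in Lemma~\ref{lem:invariants}.
All members of $W$ are bought by time $L$, and no other candidate is bought before time $L$.
Put
\[
  \alpha=\frac{s}{4-3s}\in(0,1],\qquad \gamma=\frac{1+\alpha}{2},
\]
so that
\begin{equation}\label{eq:parameters}
  s=\frac{4\alpha}{1+3\alpha},\qquad \lambda(s)=\frac{1+\alpha}{s}.
\end{equation}
For $0\le z\le L$, define
\[
  G(z)=\Bigl(1-\frac zL\Bigr)^{\alpha},\qquad
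  \Psi(z)=\int_z^LG(x)\,dx=\frac{L}{1+\alpha}\Bigl(1-\frac zL\Bigr)^{1+\alpha}.
\]
The function $g=-G'$ is a probability density on $[0,L)$.

Let $b_i(z)$ be the balance of voter $i$ at time $z$; its values at the finitely many purchase times will not matter.
For $c\in W$, let $b_{i,c}$ be her balance immediately before the purchase of $c$.
Define
\begin{equation}\label{eq:prices}
  h_i=s\int_0^Lb_i(z)g(z)\,dz,\qquad
  h_{i,c}=s\int_0^{t(c)}b_i(z)g(z)\,dz+s\,G(t(c))\,b_{i,c}.
\end{equation}
Her \emph{price} for $c$ is $\pi_i(c)=u_i(c)h_{i,c}$ if $c\in W$, and $\pi_i(c)=u_i(c)h_i$ otherwise.
All prices are nonnegative.

\begin{lemma}\label{lem:feasible}
Every candidate $c$ satisfies $\sum_iw_i\pi_i(c)\le q(c)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:invariants}, $s\sum_iw_iu_i(c)b_i(z)\le q(c)$ as long as $c$ is unbought.
For $c\notin W$, integrate this inequality against $g$ over $[0,L)$.
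For $c\in W$, the integrals in~\eqref{eq:prices} contribute at most $(1-G(t(c)))\,q(c)$.
The remaining terms contribute exactly $G(t(c))\,q(c)$, because the weighted payments for $c$ sum to its cost.
\end{proof}

The choice of $\alpha$ is dictated by the following inequality.

\begin{lemma}\label{lem:scalar}
For $0\le x\le s$,
\[
  (1-x)^\gamma\bigl(1-(1-x)^\gamma\bigr)\ge\gamma x\Bigl(1-\frac xs\Bigr)^\alpha.
\]
\end{lemma}

\begin{proof}
The right-hand side vanishes at both endpoints, so let $0<x<s$.
Using $\gamma\le1$, the bound $1-y\le e^{-y}$, and Jensen's inequality, we get
\[
  1-(1-x)^\gamma=\gamma\int_0^x(1-y)^{\gamma-1}\,dy
  \ge\gamma\int_0^xe^{(1-\gamma)y}\,dy
  \ge\gamma x\,e^{(1-\gamma)x/2}.
\]
After taking logarithms, it suffices to show that
\[
  \gamma\ln(1-x)+\frac{1-\gamma}{2}x-\alpha\ln\Bigl(1-\frac xs\Bigr)
  =\Bigl(\frac\alpha s-\frac{3\gamma-1}{2}\Bigr)x
   +\sum_{r\ge2}\Bigl(\frac{\alpha}{s^r}-\gamma\Bigr)\frac{x^r}{r}
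\]
is nonnegative.
By~\eqref{eq:parameters}, $\frac\alpha s=\frac{1+3\alpha}{4}=\frac{3\gamma-1}{2}$, so the linear term vanishes.
For $r\ge2$,
\[
  \frac{\alpha}{s^r}\ge\frac{\alpha}{s^2}=\frac{(1+3\alpha)^2}{16\alpha}
  =\gamma+\frac{(1-\alpha)^2}{16\alpha}\ge\gamma.\qedhere
\]
\end{proof}

Now fix a voter $i$.
Let $c_1,\ldots,c_m$ be the members of $W$ that give her positive utility, in order of purchase; possibly $m=0$.
Write $v_j=u_i(c_j)\in(0,1]$ and $t_j=t(c_j)$.
Let $p_j$ be her payment for $c_j$, and put $P_j=p_1+\cdots+p_j$, with $P_0=0$.
By the definition of the rule,
\begin{equation}\label{eq:payment}
  b_{i,c_j}=t_j-P_{j-1},\qquad p_j=s\,v_j(t_j-P_{j-1}),\qquad P_j\le t_j\le L.
\end{equation}
Define
\begin{equation}\label{eq:phi}
  a_j=\sqrt{s\Psi(P_j)},\qquad
  \varphi_j=a_{j-1}^2-a_j^2-s\,p_jG(t_j),\qquad
  \Phi_j=\varphi_1+\cdots+\varphi_j,
\end{equation}
with $\Phi_0=0$.
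By~\eqref{eq:parameters}, $a_0^2=s\Psi(0)=L/\lambda(s)$.

We express her prices in these terms.
For almost every $z<L$ we have $b_i(z)=z-\sum_{r:t_r<z}p_r$.
Integration by parts gives $\int_0^tzg(z)\,dz+tG(t)=\Psi(0)-\Psi(t)$ for $0\le t\le L$.
Substituting both identities into~\eqref{eq:prices} yields
\begin{align}
  h_i&=s\Psi(0)-s\sum_{r\le m}p_rG(t_r)=\Phi_m+a_m^2,\label{eq:loser-price}\\
  h_{i,c_j}&=s\Psi(0)-s\Psi(t_j)-s\sum_{r<j}p_rG(t_r)
   =\Phi_{j-1}+s\int_{P_{j-1}}^{t_j}G(z)\,dz.\label{eq:winner-price}
\end{align}
The next lemma shows that the numbers $\varphi_j$ can take over the role of the squared gaps in~\cite{linwang2026}, provided that gaps are measured on the scale $\sqrt{s\Psi}$.

\begin{lemma}\label{lem:step}
For $1\le j\le m$, we have $\varphi_j\ge(a_{j-1}-a_j)^2/v_j$.
\end{lemma}

\begin{proof}
If $p_j=0$, both sides are zero.
Otherwise $P_{j-1}<L$, and we put $x=p_j/(L-P_{j-1})$.
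By~\eqref{eq:payment}, $0<x\le s\,v_j$ and
\[
  L-P_j=(L-P_{j-1})(1-x),\qquad
  L-t_j=(L-P_{j-1})\Bigl(1-\frac{x}{s\,v_j}\Bigr).
\]
The formulas for $G$ and $\Psi$ then give $a_j=a_{j-1}(1-x)^\gamma$ and $\varphi_j=a_{j-1}^2f(1/v_j)$, where
\[
  f(y)=1-(1-x)^{2\gamma}-2\gamma x\Bigl(1-\frac{xy}{s}\Bigr)^\alpha
  \qquad(0\le y\le s/x).
\]
The function $f$ is convex because $\alpha\le1$, and $f(0)\le0$ by Bernoulli's inequality.
Hence
\[
  f(1)\le v_jf(1/v_j)+(1-v_j)f(0)\le v_jf(1/v_j).
\]
With $Y=(1-x)^\gamma$, Lemma~\ref{lem:scalar} gives $f(1)\ge1-Y^2-2Y(1-Y)=(1-Y)^2$.
Multiplying by $a_{j-1}^2/v_j$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:voter}
Every voter $i$ satisfies
\begin{equation}\label{eq:voter}
  h_i+\sum_{c\in W}u_i(c)\min\{h_{i,c},h_i\}\ge\frac{L}{\lambda(s)}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\Delta_j=a_{j-1}-a_j$ and $N_j=1+\sum_{r>j}v_r$.
Exchanging the order of summation gives $\Phi_m+\sum_jv_j\Phi_{j-1}=\sum_jN_j\varphi_j$.
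By~\eqref{eq:loser-price}, the left-hand side of~\eqref{eq:voter} therefore equals
\[
  a_m^2+\sum_{j=1}^mB_j,\qquad\text{where}\quad
  B_j=N_j\varphi_j+v_j\bigl(\min\{h_{i,c_j},h_i\}-\Phi_{j-1}\bigr).
\]
We show that $B_j\ge a_{j-1}^2-a_j^2$ for every $j$.
The total is then at least $a_0^2=L/\lambda(s)$.

Suppose first that $h_{i,c_j}\le h_i$.
Since $G$ is decreasing, \eqref{eq:winner-price} and~\eqref{eq:payment} give
\[
  v_j(h_{i,c_j}-\Phi_{j-1})\ge s\,v_j(t_j-P_{j-1})G(t_j)=p_jG(t_j)\ge s\,p_jG(t_j).
\]
Also $N_j\varphi_j\ge\varphi_j$, since $\varphi_j\ge0$ by Lemma~\ref{lem:step}.
Thus $B_j\ge\varphi_j+s\,p_jG(t_j)=a_{j-1}^2-a_j^2$.

Suppose next that $h_{i,c_j}>h_i$.
By~\eqref{eq:loser-price}, Lemma~\ref{lem:step}, and Cauchy--Schwarz,
\[
  h_i-\Phi_j\ge a_m^2+\sum_{r>j}\frac{\Delta_r^2}{v_r}
  \ge\frac{\bigl(a_m+\sum_{r>j}\Delta_r\bigr)^2}{1+\sum_{r>j}v_r}
  =\frac{a_j^2}{N_j}.
\]
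Applying Lemma~\ref{lem:step} to $\varphi_j$ and then the inequality of arithmetic and geometric means, we obtain
\[
  B_j=(v_j+N_j)\varphi_j+v_j(h_i-\Phi_j)
  \ge\Delta_j^2+\frac{N_j}{v_j}\Delta_j^2+\frac{v_j}{N_j}a_j^2
  \ge\Delta_j^2+2\Delta_ja_j=a_{j-1}^2-a_j^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $T$ be nonempty, and let $S$ be the set of voters with $u_i(T)\ge u_i(W)+1$.
Each $i\in S$ has $u_i(T\setminus W)\ge u_i(W\setminus T)+1$, so Lemma~\ref{lem:voter} gives
\[
  \sum_{c\in T}\pi_i(c)
  \ge\sum_{c\in T\cap W}u_i(c)h_{i,c}+\bigl(u_i(W\setminus T)+1\bigr)h_i
  \ge\frac{L}{\lambda(s)}.
\]
Multiply by $w_i$ and sum over $S$.
Since prices are nonnegative, Lemma~\ref{lem:feasible} shows that
\[
  \wt(S)\,\frac{L}{\lambda(s)}\le\sum_{c\in T}\sum_{i\in\mathcal N}w_i\pi_i(c)\le q(T).
\]
Together with $L>k/n$, this proves~\eqref{eq:stability} for $\lambda=\lambda(s)$.
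Approval utilities are integers, so in that case $S$ is the set of all voters who strictly prefer $T$ to $W$.
\end{proof}

By~\eqref{eq:parameters}, $\lambda(s)=1+\frac14\bigl(3\alpha+\frac1\alpha\bigr)$.
This equals $\frac{28}{15}$ for $s=\frac67$, where $\alpha=\frac35$.
Its minimum is $1+\frac{\sqrt3}{2}$, attained at $\alpha=\frac1{\sqrt3}$ and $s=2-\frac2{\sqrt3}$.

\begin{corollary}\label{cor:ranking}
Every weighted approval profile has a ranking of the candidates whose first $k$ members form a $\bigl(1+\frac{\sqrt3}{2}\bigr)$-stable committee for every $k$.
For rational weights, a ranking all of whose prefixes are $\frac{28}{15}$-stable can be computed in polynomial time.
\end{corollary}

\section{Near-Tightness}\label{sec:tightness}

Neither a different value of $s$ nor a sharper analysis can lower the factor $1+\frac{\sqrt3}{2}$ by more than $0.025$.

\begin{theorem}\label{thm:lower}
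For every $s\in(0,1]$, there is a weighted approval committee election in which the outcome of partial-spending Phragm\'en is not $1.842$-stable, however ties are broken.
\end{theorem}

\begin{proof}
Let $y=\frac58$ and $\Lambda=\ln\frac83$.
The \emph{logarithmic time} $\xi=-\ln(1-yz)$ runs from $0$ to $\Lambda$ as $z$ runs from $0$ to $1$.
Fix $\varepsilon>0$ and a large integer $m$, and put
\[
  \delta=\frac\Lambda m,\qquad \chi=\frac{y}{\delta\,(1-s/2+\varepsilon)}.
\]
The deviation will be a set $T$ of $m+1$ candidates.
There are four kinds of voters.
\begin{center}
\begin{tabular}{lll}
\hline
Voters & Weight & Approved candidates\\
\hline
One waiting voter for each $d\in T$ & $y/s$ each & $d$\\
Active voters & $\chi$ in total & $T$ and $m$ personal candidates each\\
One timer for each personal candidate & see below & that candidate\\
One large voter & an integer $M$ & $M+1$ candidates of her own\\
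\hline
\end{tabular}
\end{center}
The active voters all have the same small weight $w$ and form $m$ classes of equal size.
The personal candidates of a voter in class $r\in\{1,\ldots,m\}$ are \emph{scheduled} at the logarithmic times $(j-1+r/m)\delta$, for $j=1,\ldots,m$.
Let $\beta(z)$ be the balance she would have if these candidates were bought on schedule and she paid for nothing else.
If a personal candidate is scheduled at time $t$, its timer has weight $(1-sw\beta(t^-))/(st)$, where $\beta(t^-)$ is the balance just before $t$.
We choose $w$ so small that $w<1-t'/t$ whenever $t$ is a scheduled time of a voter and $t'$ is her preceding one, with $t'=0$ for the first.
In particular, all timer weights are positive.

We claim that up to time $1$ the personal candidates are bought on schedule and no member of $T$ is bought.
It suffices to check the offers under the assumption that the run has behaved in this way so far.
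At time $z<t$, the total offer for a personal candidate scheduled at $t$ is
\[
  sw\beta(z)+\bigl(1-sw\beta(t^-)\bigr)\frac zt.
\]
This is at most $w+t'/t<1$ for $z\le t'$.
After $t'$ it increases strictly and reaches $1$ at time $t$.
Personal candidates scheduled at the same time have disjoint sets of supporters, so ties among them have no effect.

To bound the offers for $T$, consider $Y=y\beta(z)/(1-yz)$ for an active voter.
It starts at zero, satisfies $dY/d\xi=1+Y$ between her purchases, and is multiplied by $1-s$ at each purchase.
Let $\sigma\le\delta$ be the logarithmic time since her last purchase, or since the start if there has been none.
For large $m$ we have $(1-s)e^\delta<1$, and the equation $Y^*=(1+(1-s)Y^*)e^\delta-1$ has the positive solution
\[
  Y^*=\frac{e^\delta-1}{1-(1-s)e^\delta}=\frac\delta s+O(\delta^2).
\]
Here and below, the implied constants depend only on $s$.
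Induction over her purchases gives $Y\le Y^*$ at all times, and hence
\[
  Y\le\bigl(1+(1-s)Y^*\bigr)e^\sigma-1=\frac{1-s}{s}\,\delta+\sigma+O(\delta^2).
\]
At any moment, the values of $\sigma$ for the $m$ classes, in increasing order, are at most $\delta/m,2\delta/m,\ldots,\delta$.
Their average is thus at most $\delta/2+O(\delta^2)$.
For large $m$, the average of $sY$ over the active voters is therefore less than $\delta(1-s/2+\varepsilon)$.
By the choice of $\chi$, these voters together offer less than $1-yz$ for each $d\in T$.
The waiting voter of $d$ contributes $yz$, so the total stays below $1$.
This proves the claim.

Let $k$ be the number of candidates bought by time $1$, so that these candidates form $W$.
The large voter can afford at most $M$ candidates by that time, so one of hers remains unbought.
Her unspent money is then at most $1/s$, which gives $k\ge M-1/s$.
Since $n-M$ does not depend on $M$, we have $\liminf_{M\to\infty}k/n\ge1$.

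Let $S$ consist of the waiting and active voters.
Moving from $W$ to $T$ raises the utility of a waiting voter from $0$ to $1$, and that of an active voter from $m$ to $m+1$.
Moreover,
\[
  \frac{\wt(S)}{|T|}=\frac ys+\frac{m}{m+1}\cdot\frac{y}{\Lambda\,(1-s/2+\varepsilon)}.
\]
By taking $\varepsilon$ small and then $m$ large, we can bring this ratio arbitrarily close to
\[
  y\Bigl(\frac1s+\frac{2/\Lambda}{2-s}\Bigr)
  \ge\frac y2\Bigl(1+\sqrt{2/\Lambda}\Bigr)^2>1.842.
\]
The first inequality is Cauchy--Schwarz, and the second uses $\Lambda<0.9809$.
For sufficiently large $M$, we conclude that $\wt(S)\ge1.842\,n|T|/k$.
\end{proof}

\section{Discussion and open questions}\label{sec:discussion}

Letting voters keep one seventh of their balance lowers the stability factor of sequential Phragm\'en from $2$ to at most $\frac{28}{15}$, while preserving committee monotonicity and polynomial running time.
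The best factor attainable by partial spending in weighted approval elections lies between $1.842$ and $1+\frac{\sqrt3}{2}$.
Theorem~\ref{thm:lower} applies only to this family, and we have not determined the best factor for committee-monotone rules in general.
A natural next step is to let a voter's offer depend on her past payments as well as on her balance.

For $s<1$, the rule can violate justified representation.
Take the large voter from Section~\ref{sec:tightness} and one further voter, of weight strictly between $1$ and $1/s$, who approves a single candidate of her own.
That candidate is not bought by time $1$, although her weight exceeds $n/k$ when $M$ is large.
It would be interesting to know whether a committee-monotone rule can combine a stability factor below $2$ with proportional justified representation.

\end{document}
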